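\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{ass}[equation]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[equation]{Algorithm}
\newtheorem{exa}[equation]{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Metric Subregularity and an Optimal Randomized Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many resolvent evaluations
are needed to approximate a common zero of $m$ metrically subregular
maximal monotone operators. Let $\gamma$ be a subregularity constant of
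the operators, $\kappa\geq1$ one of their family of zero sets, and
$\lambda$ the proximal parameter. The randomized proximal point method
needs on the order of $m\kappa^2(1+\gamma/\lambda)^2\log(1/\eps)$
evaluations. We first show that, under the same local assumptions and
with the same resolvents,
$O(m(\kappa+\kappa^2\gamma/\lambda)\log(1/\eps))$ evaluations suffice.
We then prove a matching lower bound for all randomized methods. The
case $\kappa<1$ is settled as well.
\end{abstract}

\section{Introduction}

Consider maximal monotone operators $T_1,\ldots,T_m$ on a real Hilbert
space $\HH$, and the problem
\begin{equation}\label{problem}
\mbox{Find } x\in\HH \quad\mbox{such that}\quad
0\in T_i(x)\ \mbox{ for } i=1,\ldots,m.
\end{equation}
For $m=1$ this is a monotone inclusion, and for normal cone mappings it
is the convex feasibility problem.

We suppose that the operators are available through their {\em
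resolvents} $J_{\lambda T_i}=(I+\lambda T_i)^{-1}$, for a given
$\lambda>0$. The {\em proximal point algorithm} of
\cite{Martinet,Rockafellar} iterates a single resolvent. For Problem
\ref{problem}, Leventhal \cite{Leventhal} studied the randomized version
\begin{equation}\label{rppa}
x_{k+1}=J_{\lambda T_i}(x_k),\qquad
i \mbox{ drawn uniformly from }\{1,\ldots,m\}.
\end{equation}
His main theorem gives a local linear rate in terms of subregularity
constants $\gamma_i$ of the operators and a constant $\kappa$ describing
how their zero sets intersect. By that theorem and its later
refinements, $O(m\kappa^2(1+\max_i\gamma_i/\lambda)^2)$ evaluations
halve the expected squared distance to the solution set.

Our aim is to replace this count by the best possible one. For
$\kappa\geq1$ we obtain the order
\begin{equation}\label{defL}
L:=m\kappa+\frac{\kappa^2}{\lambda}\sum_{i=1}^m\gamma_i .
\end{equation}
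Section \ref{background} collects the facts we need about monotone
operators and metric subregularity. In Section \ref{upper} we give a
randomized proximal method that never moves away from a solution from
one cycle to the next, and that contracts by an absolute factor in each
cycle of $O(L)$ evaluations. In Section \ref{lower} we show that, for
$m\geq2$ and $\kappa\geq4$, no method using proximal parameters at most
$\lambda$ does better by more than a constant factor. Both results have
counterparts for small $\kappa$.

\section{Background and Notation}\label{background}

We write $B$ for the closed unit ball, $d(x,C)$ for the distance from
$x$ to a set $C$, and $t_+=\max\{t,0\}$. If $C$ is closed, convex and
non-empty, $P_C$ is its projection operator and $N_C$ its normal cone
mapping.

An operator $T$ is {\em monotone} if $\ip{u-u'}{y-y'}\geq0$ whenever
$u\in T(y)$ and $u'\in T(y')$, and {\em maximal monotone} if in addition
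it has no proper monotone extension. The following facts can be found in
\cite{BC}. A continuous monotone map from $\HH$ to $\HH$ is maximal
monotone, and so is its sum with any $N_C$. If $T$ is maximal monotone
and $\rho>0$, then $T^{-1}(0)$ is closed and convex, and $J_{\rho T}$
and $I-J_{\rho T}$ are single-valued, everywhere defined, monotone and
non-expansive. Moreover, $x-J_{\rho T}(x)\in\rho T(J_{\rho T}(x))$ and
\begin{equation}\label{fne}
\|J_{\rho T}(x)-s\|^2\leq\|x-s\|^2-\|x-J_{\rho T}(x)\|^2
\quad\mbox{for all } s\in T^{-1}(0).
\end{equation}
This applies in particular to $P_C=J_{N_C}$.

A set-valued mapping $\Phi$ is {\em metrically subregular} at $\bar x$
for $0\in\Phi(\bar x)$ if there is a constant $c$ with
$d(x,\Phi^{-1}(0))\leq c\,d(0,\Phi(x))$ for all $x$ near $\bar x$. The
infimum of such constants is the {\em modulus of subregularity}; see
\cite{DR}. Throughout, $S_i=T_i^{-1}(0)$ and $S=\cap_iS_i$.

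\begin{ass}\label{assume}
The operators $T_1,\ldots,T_m$ are maximal monotone, $\bar x\in S$, and
$\delta,\kappa,\gamma_1,\ldots,\gamma_m$ are positive numbers such that,
for all $x\in\bar x+\delta B$,
\[
d(x,S_i)\leq\gamma_i\,d(0,T_i(x))\quad(i=1,\ldots,m),\qquad
d(x,S)^2\leq\kappa^2\sum_{i=1}^m d(x,S_i)^2 .
\]
\end{ass}

These are the regularity hypotheses of \cite{Leventhal}. Indeed, if the
operators $T_i$ and the mapping $\Phi(x)=(S_1-x)\times\cdots\times(S_m-x)$
are metrically subregular at $\bar x$ for $0$, then Assumption
\ref{assume} holds for any $\gamma_i$ and $\kappa$ exceeding the
respective moduli, once $\delta$ is small. We use the first inequality
through a standard consequence.

\begin{lem}\label{residual}
Under Assumption \ref{assume}, if $x\in\bar x+\delta B$ and $\rho>0$,
then
\[
d(x,S_i)\leq(1+\gamma_i/\rho)\,\|x-J_{\rho T_i}(x)\|.
\]
\end{lem}

\begin{proof}
The point $y=J_{\rho T_i}(x)$ lies in $\bar x+\delta B$ by Inequality
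\ref{fne}, and $(x-y)/\rho\in T_i(y)$. Hence
$d(y,S_i)\leq\gamma_i\|x-y\|/\rho$, and the triangle inequality finishes
the proof.
\end{proof}

\section{Metric Subregularity and Accelerated Convergence}\label{upper}

We start with what is known about Algorithm \ref{rppa}. Put
$\gamma=\max_i\gamma_i$. The main theorem of \cite{Leventhal} adds to
Assumption \ref{assume} the condition $\lambda^2>3\gamma^2$. It
concludes that, near $\bar x$, the distance $d(x_k,S)$ never increases
and its square contracts in expectation by the factor
\[
1-\frac{1}{m\kappa^2}\Big(1-\frac{2\gamma}{\sqrt{\lambda^2+\gamma^2}}\Big).
\]
The same is shown there for the barycentric method, which averages the
$m$ resolvents. Later work on averaged mappings, including \cite{BNP}
for deterministic schemes and \cite{HLS} for random ones, makes the
condition on $\lambda$ unnecessary. In the present setting that
argument combines Inequality \ref{fne} with Lemma \ref{residual}, and
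gives the better estimate
\begin{equation}\label{known}
\E[d(x_{k+1},S)^2\mid x_k]\leq
\Big(1-\frac{1}{m\kappa^2(1+\gamma/\lambda)^2}\Big)d(x_k,S)^2 .
\end{equation}
A further gain in order requires a different algorithm, as an
elementary example shows.

\begin{exa}\label{example}
Regard $\mathbf{C}^2$ as a real Hilbert space, let $m$ be even and let
$0<\phi\leq\pi/4$. Let $Q_i$ be the orthogonal projection onto the
complex line through $(\sin\phi,(-1)^i\cos\phi)$, and let
$T_i=\sqrt{-1}\,Q_i/\gamma$. Since
$\frac1m\sum_iQ_i=\mathrm{diag}(\sin^2\phi,\cos^2\phi)$, Assumption
\ref{assume} holds for every $\delta$, with $S=\{0\}$ and
$m\kappa^2\sin^2\phi=1$. Here $J_{\lambda T_i}=I-cQ_i$, where
$\mathrm{Re}\,c=\lambda^2/(\lambda^2+\gamma^2)$. From $x_0=(1,0)$,
Algorithm \ref{rppa} gives $\E x_k=(1-c\sin^2\phi)^kx_0$, which is also
the $k$th barycentric iterate. For both methods, therefore,
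\[
\E\,d(x_k,S)^2\geq
\Big(1-\frac{2}{m\kappa^2(1+\gamma^2/\lambda^2)}\Big)^k .
\]
\end{exa}

Faster methods are known at two extremes. When the resolvents are
projections, the problem is one of convex minimization, and acceleration
improves the dependence on the geometry of the sets: see \cite{LW} for
hyperplanes and \cite{NF} for convex sets under a Slater condition. The
term $m\kappa$ in Equation \ref{defL} is of this familiar kind. For a
single operator, restarted averaging or Halpern iteration has cost
linear, rather than quadratic, in an error bound constant; see
\cite{AHLL,LY}, and \cite{PR} for related results. Neither approach
applies directly to Problem \ref{problem}. The map
$\frac1m\sum_i(I-J_{\lambda T_i})$ need not be a gradient, and the error
bound constant that Lemma \ref{residual} supplies for it is already
$m\kappa^2(1+\gamma/\lambda)^2$. For the same reason, restarting the
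finite-sum methods of \cite{CAD,Zhou} on this map gives no better
guarantee than Inequality \ref{known}.

Our method borrows two ideas. One is the variance-reduced proximal step
of Point-SAGA \cite{Defazio}, which was analyzed for strongly monotone
operators in \cite{SCR}. The other is projection onto a half-space built
from resolvent evaluations, as in \cite{SS,ES}. We would like to apply
Point-SAGA to the Yosida approximations $(I-J_{\rho_iT_i})/\rho_i$ with
$\rho_i\geq\gamma_i$, but these may require proximal parameters far
larger than $\lambda$. We therefore keep, for each operator, a moving
average $e_i$ that stands in for the displacement
$z-J_{\rho_iT_i}(z)$.

For $\kappa\geq1$, with $L$ as in Equation \ref{defL}, define
\begin{gather*}
\eta=\frac{\lambda}{1+\kappa},\qquad \sigma=\kappa\eta,\qquad
N=\lceil14L\rceil,\\
\rho_i=\gamma_i+\eta,\qquad \beta_i=\frac{\gamma_i}{\rho_i},\qquad
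R=\sum_j\rho_j,\qquad \pi_i=\frac{\rho_i}{R}.
\end{gather*}
Thus $\sigma+\eta=\lambda$ and $(1-\beta_i)\rho_i=\eta$.

\begin{alg}\label{method}
For $k=0,1,2,\ldots$, obtain $x_{k+1}$ from $x=x_k$ by the following
{\em cycle}.
\begin{enumerate}
\item Set $z_0=x$. Set the vectors $u_j,e_j$ and the affine functions
$f_j$ ($j=1,\ldots,m$) and $\ell_0$ to zero.
\item For $t=0,\ldots,N-1$, draw an index $i$ with probability $\pi_i$,
independently of the past. With $\bar u=\sum_j\pi_ju_j$, compute
\begin{align*}
v&=z_t+\sigma(u_i-\bar u)-\beta_ie_i, & y&=J_{\lambda T_i}(v),\\
u_i^+&=(v-y)/\lambda, & e_i^+&=\beta_ie_i+\eta u_i^+,\\
f_i^+&=\ip{u_i^+}{\,\cdot-y}, & z_{t+1}&=y+e_i^+,
\end{align*}
and $\ell_{t+1}=\ell_t+\sigma\big(f_i^+-f_i+\sum_j\pi_jf_j\big)$. Then
replace $(u_i,e_i,f_i)$ by $(u_i^+,e_i^+,f_i^+)$.
\item Among the sets $H_t=\{s:\ell_t(s)\leq0\}$, $0\leq t\leq N$, take
the first one at greatest distance from $x$, and let $x_{k+1}$ be the
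projection of $x$ onto it.
\end{enumerate}
\end{alg}

We prepare the convergence theorem with three lemmas about a cycle from
a fixed point $x$. The first two need no regularity. Every random
variable in a cycle takes finitely many values, and $\E_t$ denotes
expectation given the first $t$ draws. Observe that $u_i^+\in T_i(y)$
and
\begin{equation}\label{zstep}
z_{t+1}=z_t-\sigma(u_i^+-u_i+\bar u).
\end{equation}

\begin{lem}\label{cuts}
For every $t$, $\nabla\ell_t=x-z_t$ and $S\subseteq H_t$.
\end{lem}

\begin{proof}
The first claim follows from $\nabla f_j=u_j$ and Equation \ref{zstep}.
By monotonicity, every $f_i^+$ is non-positive on $S$. The function
$\ell_t-\sigma\sum_jf_j$ starts at zero and changes by
$\sigma\sum_j\pi_jf_j$ at each step. Hence $\ell_t$ is a non-negative
combination of the functions $f_i^+$ computed so far.
\end{proof}

In particular, Step 3 is explicit:
$P_{H_t}(x)=x-\ell_t(x)_+(x-z_t)/\|x-z_t\|^2$, or $x$ if $z_t=x$. Of the
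affine functions, only their values at $x$ need be stored. If the
weighted sums are updated as the cycle runs, each step costs one
resolvent evaluation and a fixed number of vector operations.

\begin{lem}\label{energy}
Fix $a,w_1,\ldots,w_m\in\HH$ and put $\bar w=\sum_j\pi_jw_j$. Using the
vectors $u_j,e_j$ stored after $t$ steps, define
\[
V_t=\|z_t-a\|^2+\sum_{j=1}^m\Big(\sigma^2\|u_j-w_j\|^2
+\kappa\beta_j\|e_j-\rho_jw_j\|^2\Big).
\]
Then
\[
\E_t\big[V_{t+1}+2\sigma\ip{u_i^+-w_i}{y-(a-\rho_iw_i)}\big]
\leq V_t-2\sigma\ip{\bar w}{z_t-a}+\sigma^2\|\bar w\|^2 .
\]
\end{lem}

\begin{proof}
Equation \ref{zstep} can be written as
\[
(z_{t+1}-a)+\sigma(u_i^+-w_i)
=(z_t-a-\sigma\bar w)+\sigma\big[(u_i-w_i)-(\bar u-\bar w)\big].
\]
The term in square brackets has conditional mean zero and conditional
second moment at most $\E_t\|u_i-w_i\|^2$. Taking squared norms gives
\begin{multline}\label{saga}
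\E_t\Big[\|z_{t+1}-a\|^2+\sigma^2\|u_i^+-w_i\|^2-\sigma^2\|u_i-w_i\|^2\\
+2\sigma\ip{u_i^+-w_i}{z_{t+1}-a}\Big]\leq\|z_t-a-\sigma\bar w\|^2 .
\end{multline}
Put $g=e_i-\rho_iw_i$ and $g^+=e_i^+-\rho_iw_i$. Then
\[
z_{t+1}-a=y-(a-\rho_iw_i)+g^+,\qquad \eta(u_i^+-w_i)=g^+-\beta_ig .
\]
Since $\sigma=\kappa\eta$ and $0<\beta_i<1$,
\begin{align*}
2\sigma\ip{u_i^+-w_i}{g^+}&=2\kappa\ip{g^+-\beta_ig}{g^+}\\
&\geq\kappa\big((2-\beta_i)\|g^+\|^2-\beta_i\|g\|^2\big)
\geq\kappa\beta_i\big(\|g^+\|^2-\|g\|^2\big).
\end{align*}
Substitute this into Inequality \ref{saga}. The result follows because
the terms of $V_t$ with $j\neq i$ do not change.
\end{proof}

Regularity enters only through the choice of the comparison point $a$.
The points $z_t$ are therefore free to leave $\bar x+\delta B$.

\begin{lem}\label{compare}
Under Assumption \ref{assume}, for each $x\in\bar x+\delta B$ there is a
point $a$ such that the vectors $r_i=a-J_{\rho_iT_i}(a)$ satisfy
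\[
x-a=4\kappa^2\sum_ir_i,\qquad
4\kappa^2\sum_i\|r_i\|^2\leq\|x-a\|^2,\qquad d(x,S)\leq2\|x-a\|.
\]
\end{lem}

\begin{proof}
The map $A=\sum_i(I-J_{\rho_iT_i})$ is continuous and monotone, and
$A(\bar x)=0$. Thus $a=J_{4\kappa^2A}(x)$ exists, lies in
$\bar x+\delta B$ and satisfies the first relation. Let
$r=(\sum_i\|r_i\|^2)^{1/2}$. As $\rho_i\geq\gamma_i$, Lemma
\ref{residual} gives $d(a,S_i)\leq2\|r_i\|$, and so
$d(a,S)\leq2\kappa r$. With $s=P_S(a)$, monotonicity of $T_i$ gives
$\ip{r_i}{a-r_i-s}\geq0$. Summing over $i$,
\[
4\kappa^2r^2\leq\ip{x-a}{a-s}\leq2\kappa r\,\|x-a\|.
\]
Hence $d(a,S)\leq2\kappa r\leq\|x-a\|$, which implies the other two
relations.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Suppose Assumption \ref{assume} holds with $\kappa\geq1$, and let
$\lambda>0$ be arbitrary. For every $x_0\in\bar x+\delta B$, Algorithm
\ref{method}, which makes
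\[
N=\Big\lceil14\Big(m\kappa+\frac{\kappa^2}{\lambda}\sum_{i=1}^m\gamma_i\Big)\Big\rceil
\]
resolvent evaluations per cycle, satisfies
\[
\|x_{k+1}-s\|\leq\|x_k-s\|\quad\mbox{for all } s\in S
\]
and
\[
\E[d(x_{k+1},S)^2\mid x_k]\leq\frac{63}{64}\,d(x_k,S)^2 .
\]
Further, $x_k$ converges in norm almost surely to a random point
$x_\infty\in S$, and
$\E\|x_k-x_\infty\|^2\leq4(63/64)^kd(x_0,S)^2$.
\end{thm}

\begin{proof}
Consider a cycle from $x\in\bar x+\delta B$ with output $x^+$. By Lemma
\ref{cuts} and Inequality \ref{fne},
\begin{equation}\label{fejer}
\|x^+-s\|^2\leq\|x-s\|^2-\|x^+-x\|^2\quad\mbox{for all } s\in S.
\end{equation}
This proves the first conclusion and keeps every $x_k$ in
$\bar x+\delta B$. Taking $s=P_S(x)$, we see that the second conclusion
will follow from
\begin{equation}\label{longstep}
\E\|x^+-x\|^2\geq\frac1{64}\,d(x,S)^2 .
\end{equation}
We may assume $x\notin S$. Put
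$M=\max_{0\leq t\leq N}(\E\|z_t-x\|^2)^{1/2}$. We apply Lemma
\ref{energy} twice.

First take $a=x$ and all $w_j=0$, so that $V_0=0$. Since
$\E_tf_i(x)=\sum_j\pi_jf_j(x)$, the lemma gives
\[
\E_tV_{t+1}-V_t\leq2\sigma\,\E_tf_i^+(x)
=2\,\E_t[\ell_{t+1}(x)-\ell_t(x)].
\]
Hence $\E\|z_t-x\|^2\leq\E V_t\leq2\,\E\ell_t(x)$. On the other hand,
by Lemma \ref{cuts},
\[
\ell_t(x)\leq\|z_t-x\|\,d(x,H_t)\leq d(x,H_t)^2+\tfrac14\|z_t-x\|^2 .
\]
Together these show that $\E\,d(x,H_t)^2\geq\frac14\E\|z_t-x\|^2$ for
each $t$. As $\|x^+-x\|=\max_td(x,H_t)$, we obtain
\begin{equation}\label{half}
\E\|x^+-x\|^2\geq M^2/4 .
\end{equation}

Next take $a$ and $r_j$ from Lemma \ref{compare}, let $w_j=r_j/\rho_j$,
and write $\Delta=\|x-a\|>0$. Then $w_j\in T_j(a-\rho_jw_j)$, so the
inner product on the left side in Lemma \ref{energy} is non-negative.
Also $\sigma\bar w=h(x-a)$, where $h=\sigma/(4\kappa^2R)$ satisfies
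\[
4\leq\frac1h=4\Big(m\kappa+\frac{\kappa(1+\kappa)}{\lambda}\sum_i\gamma_i\Big)\leq8L .
\]
Since $\sigma/\rho_j=\kappa(1-\beta_j)$ and $\kappa\geq1$,
\[
V_0=\Delta^2+\sum_j\big(\kappa^2(1-\beta_j)^2+\kappa\beta_j\big)\|r_j\|^2
\leq\Delta^2+\kappa^2\sum_j\|r_j\|^2\leq\tfrac54\Delta^2 .
\]
By the Cauchy--Schwarz inequality,
$\E\ip{x-a}{z_t-a}\geq\Delta(\Delta-M)$. Summing the inequality of
Lemma \ref{energy} over $t=0,\ldots,N-1$ therefore yields
\[
0\leq\E V_N\leq\tfrac54\Delta^2-2hN\Delta(\Delta-M)+Nh^2\Delta^2 .
\]
Consequently
\[
M\geq\Delta\Big(1-\frac h2-\frac{5}{8hN}\Big)
\geq\Delta\Big(1-\frac18-\frac5{14}\Big)\geq\frac\Delta2\geq\frac{d(x,S)}4 ,
\]
and Inequality \ref{half} gives Inequality \ref{longstep}.

Finally, $d(x_k,S)$ is non-increasing and tends to zero in mean square,
hence almost surely. The first conclusion with $s=P_S(x_k)$ gives
$\|x_l-x_k\|\leq2d(x_k,S)$ for all $l\geq k$. Thus the sequence is
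almost surely Cauchy, its limit lies in $S$, and
$\|x_k-x_\infty\|\leq2d(x_k,S)$.
\end{proof}

For equal constants $\gamma_i=\gamma$, Theorem \ref{main} reduces the
count given by Inequality \ref{known} by a factor of order
\[
\min\Big\{\kappa,\frac\lambda\gamma\Big\}+\frac\gamma\lambda .
\]
The gain is unbounded both inside and outside the range
$\lambda^2>3\gamma^2$ of \cite{Leventhal}. For unequal constants, their
average replaces their maximum. We have not optimized the numerical
constants, and Inequality \ref{known} is the better bound when the
factor above is moderate. One can secure both guarantees, at twice the
cost, by following each cycle with $N$ steps of Algorithm \ref{rppa}.

When many of the zero sets carry the same information, $\kappa$ can be
as small as $m^{-1/2}$. In that case it is better to devote each cycle
to a single operator.

\begin{cor}\label{smallkappa}
Suppose Assumption \ref{assume} holds, with any $\kappa>0$, and let
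$x_0\in\bar x+\delta B$. Obtain $x_{k+1}$ from $x_k$ by drawing $i$
uniformly and running one cycle of Algorithm \ref{method} for $T_i$
alone, with $m$ and $\kappa$ both replaced by $1$. This takes
$\lceil14(1+\gamma_i/\lambda)\rceil$ evaluations, does not increase the
distance to any point of $S$, and gives
\[
\E[d(x_{k+1},S)^2\mid x_k]\leq\Big(1-\frac1{64m\kappa^2}\Big)d(x_k,S)^2 .
\]
\end{cor}

\begin{proof}
The operator $T_i$ by itself satisfies Assumption \ref{assume} with
$\kappa$ replaced by $1$, and its cycle is deterministic. Inequalities
\ref{fejer} and \ref{longstep}, applied to $S_i$, give
\[
\|x_{k+1}-s\|^2\leq\|x_k-s\|^2-\tfrac1{64}d(x_k,S_i)^2
\quad\mbox{for all } s\in S\subseteq S_i .
\]
Take $s=P_S(x_k)$, average over $i$ and use Assumption \ref{assume}.
\end{proof}

Unlike Algorithm \ref{rppa}, these methods use upper bounds on the
moduli. However, Inequality \ref{fejer} holds whatever bounds are
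supplied, so a search over them costs only a logarithmic factor. In
stage $n=1,2,\ldots$, for each pair of integers $0\leq p,q\leq n$, run
as many cycles with constants $\kappa'=2^p$ and
$\gamma_i'=2^{q-p}\lambda$ as fit into $2^n$ evaluations. Suppose
Assumption \ref{assume} holds with $\kappa\geq1$ and $\gamma_i=\gamma$.
The least $p$ with $\kappa'\geq\kappa$, followed by the least $q$ with
$\gamma_i'\geq\gamma$, gives valid constants with
$L'=m2^p(1+2^q)\leq8L$. For $\eps\leq1/2$, the expected squared distance
has therefore fallen by the factor $\eps$ after $O(C\log^2C)$
evaluations, where $C=2+L\log(1/\eps)$.

\section{Metric Subregularity and Lower Bounds}\label{lower}

For fixed $\gamma/\lambda$, the cost in Theorem \ref{main} still grows
like $\kappa^2$. We now show that this cannot be avoided.

A {\em resolvent method with budget $n$} makes $n$ queries. In each, it
selects an index $i$, a parameter $\mu\in(0,\lambda]$ and a point $x'$,
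and receives $J_{\mu T_i}(x')$. It then returns a point $\hat x$. Its
choices may be arbitrary measurable functions of the starting point, the
constants in Assumption \ref{assume}, the earlier answers and a random
seed. In particular, they are not confined to a bounded set or to the
span of earlier answers.

\begin{thm}\label{lowerthm}
Let $m\geq2$, $\kappa\geq4$ and $\lambda,\gamma_1,\ldots,\gamma_m>0$,
and let $L$ be given by Equation \ref{defL}. For each $n$ there is a
dimension $D$ with the following property. For every resolvent method on
$\R^D$ with budget $n$ and starting point $x_0=0$, there are operators
satisfying Assumption \ref{assume} with these constants and with
$\delta=\|x_0-\bar x\|=d(x_0,S)>0$, such that
\[
\E\,d(\hat x,S)^2\geq\frac1{200}\exp\Big(-\frac{550\,n}{L}\Big)d(x_0,S)^2 .
\]
\end{thm}

The plan of the proof is standard. We build chains of coordinates that
can only be discovered one at a time \cite{Nesterov}, assign one chain
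to each pair of operators, and hide the chains by a random rotation, as
in \cite{WS,CDHS}. The work lies in constructing nonlinear monotone
operators for which halving the error requires about
$\kappa^2\gamma/\lambda$ new coordinates. We use a linear
complementarity problem whose matrix is the triangular one that Murty
\cite{Murty} used to study pivoting methods. Replacing $T_i$ by
$\lambda T_i$ and $\gamma_i$ by $\gamma_i/\lambda$, we assume
$\lambda=1$ until the theorem is proved.

Fix $q\in[1/2,1)$ and $\tau>0$. Given $\gamma>0$ and an integer
$b\geq1$, put $\alpha=\sqrt{8/\gamma}$, $\omega_l=\alpha$ for
$1\leq l<b$, and $\omega_b=1$. For $v=(v_0,\ldots,v_b)\in\R^{b+1}$ and
$l=1,\ldots,b$, define
\[
c_l(v)=qv_0-\frac{v_l}{\omega_l}-l\tau,\qquad
p_l(v)=\Big(c_l(v)-2\sum_{j<l}p_j(v)\Big)_+ ,
\]
and let
\[
G^r(v)=\alpha^2\sum_{l=1}^rp_l(v)\nabla c_l\qquad(0\leq r\leq b).
\]
We call $G=G^b$ a {\em gate} of type $(\gamma,b)$, with {\em input}
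$v_0$ and {\em outputs} $v_1,\ldots,v_b$. The maps $G^r$ are its {\em
truncations}.

\begin{lem}\label{gate}
A gate has the following properties.
\begin{enumerate}
\item Each $G^r$ is continuous and monotone.
\item The zero set of $G$ is $C=\{v:c_l(v)\leq0\mbox{ for all }l\}$, and
$d(v,C)\leq\gamma\|G(v)\|$ for all $v$.
\item Let $0\leq r<b$, $0<\mu\leq1$ and $v'=v+\mu G^r(v)$. If
$|v_l'|\leq\frac\tau2\min\{1,\alpha\}$ for $r\leq l\leq b$, then
$G(v)=G^r(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Continuity is clear, and $G^0=0$. For $r\geq1$, let $A$ be the
$r\times r$ lower triangular matrix with ones on the diagonal and twos
below it. The vectors $p=(p_l(v))_{l\leq r}$ and $c=(c_l(v))_{l\leq r}$
satisfy
\[
p\geq0,\qquad Ap-c\geq0,\qquad\ip{p}{Ap-c}=0 .
\]
If $\tilde p,\tilde c$ correspond to another point $\tilde v$, these
relations give
\[
\ip{p-\tilde p}{c-\tilde c}\geq\ip{p-\tilde p}{A(p-\tilde p)}
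=\Big(\sum_{l\leq r}(p_l-\tilde p_l)\Big)^2\geq0 .
\]
The left side is $\alpha^{-2}\ip{G^r(v)-G^r(\tilde v)}{v-\tilde v}$,
which proves the first property.

On $C$ every $p_l$ vanishes, and so does $G$. For general $v$, put
$\Sigma=\sum_{l\leq b}p_l(v)$. Then $c_l(v)\leq2\Sigma$ for all $l$, so
decreasing $v_0$ by $2\Sigma/q$ produces a point of $C$. The input
component of $G(v)$ is $\alpha^2q\Sigma$. Thus
\[
d(v,C)\leq\frac{2\Sigma}{q}\leq\frac{2\|G(v)\|}{\alpha^2q^2}\leq\gamma\|G(v)\|,
\]
which proves the second property.

For the third, if $r=0$ then $v=v'$ and
$c_l(v)\leq\tau/2+\tau/2-l\tau\leq0$ for all $l$, so $G(v)=0$. If
$1\leq r<b$, then $\omega_r=\alpha$ and
$v_r/\omega_r=v_r'/\alpha+\mu p_r(v)\leq\tau/2+p_r(v)$. For $l>r$ we
have $v_l=v_l'$, and therefore
\[
c_l(v)=c_r(v)+\frac{v_r}{\omega_r}-\frac{v_l}{\omega_l}-(l-r)\tau
\leq c_r(v)+p_r(v)\leq2\sum_{j\leq r}p_j(v).
\]
Hence $p_l(v)=0$ for all $l>r$.
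\end{proof}

We now join gates together. Fix positive integers $K,b_1,\ldots,b_m$ and
group the indices $1,\ldots,m$ into pairs. If $m$ is odd, leave out an
index $i$ with smallest $\gamma_i$ and set $F_i=0$. Each pair $(i,i')$
receives a number $\theta>0$ and an ordered list of coordinates, its
{\em chain}, built as follows.
\begin{itemize}
\item The first coordinate is $s_0$. It is the only output of gate $0$,
by which we mean the monotone map
$s_0\mapsto-(\theta-s_0)_+/\gamma_{i'}$. This map has zero set
$\{s_0\geq\theta\}$ and satisfies the error bound of Lemma \ref{gate}
with constant $\gamma_{i'}$.
\item For $k=1,\ldots,2K$, gate $k$ has type $(\gamma_i,b_i)$ if $k$ is
odd and $(\gamma_{i'},b_{i'})$ if $k$ is even. Its input is $s_{k-1}$.
Its outputs are new coordinates, appended to the chain in order, and the
last of them is called $s_k$.
\end{itemize}
Let $F_i$ be the sum of the odd gates and $F_{i'}$ the sum of the even
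ones. In each sum, distinct gates act on disjoint sets of coordinates.
Distinct chains are disjoint, and together they make up a space
$\R^{D_0}$, on which every $F_i$ is continuous and monotone. Write
$Z_i=F_i^{-1}(0)$ and $Z=\cap_iZ_i$.

\begin{lem}\label{chainreg}
Let $W=\max_i\big(1+8(b_i-1)/\gamma_i\big)$. For all $v\in\R^{D_0}$,
\[
d(v,Z_i)\leq\gamma_i\|F_i(v)\|,\qquad
d(v,Z)^2\leq\frac{2W}{(1-q)^2}\sum_id(v,Z_i)^2 .
\]
\end{lem}

\begin{proof}
The first inequality follows by summing the squared error bounds of the
gates of $F_i$. For the second it is enough to treat one chain. Let
$g_k$ be the shortest displacement of the coordinates of gate $k$ that
takes $v$ into the zero set of that gate. Then
\[
\Gamma^2:=\sum_{k=0}^{2K}\|g_k\|^2=d(v,Z_i)^2+d(v,Z_{i'})^2 .
\]
Denote the components of $g_k$ at $s_{k-1}$ and $s_k$ by $g_k^{\rm in}$
and $g_k^{\rm out}$, and define
\[
t_0=0,\qquad t_k=qt_{k-1}+g_{k-1}^{\rm out}-g_k^{\rm in}\quad(1\leq k\leq2K).
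\]
The vector $t=(t_k)$ satisfies $\|t\|\leq q\|t\|+\sqrt2\,\Gamma$.

For $k\geq1$, add $t_k(1,q\omega_1,\ldots,q\omega_b)$ to $g_k$, using
the weights of gate $k$. This leaves every function $c_l$ of the gate
unchanged. By the definition of $t_k$, the resulting displacements of
gates $k-1$ and $k$ agree at their shared coordinate $s_{k-1}$. They
therefore combine into one displacement $g$ that takes $v$ into the zero
sets of all gates of the chain. Each coordinate is an output of exactly
one gate, and $\sum_l\omega_l^2\leq W$, so
\[
\|g\|\leq\Gamma+q\sqrt W\,\|t\|
\leq\Big(1+\frac{q\sqrt{2W}}{1-q}\Big)\Gamma\leq\frac{\sqrt{2W}}{1-q}\,\Gamma .
\qedhere
\]
\end{proof}

Call a set $\Lambda$ of coordinates {\em initial} if it meets each chain
in an initial segment. Let $F_i^\Lambda$ be obtained from $F_i$ by
truncating each gate to its outputs in $\Lambda$; gate $0$ is dropped if
$s_0\notin\Lambda$. This map is continuous and monotone, depends only on
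the coordinates in $\Lambda$, and has values supported in $\Lambda$. Let
$\Lambda^i$ be $\Lambda$ together with the first missing coordinate in
the chain of $i$. If there is no such coordinate, or $i$ is unpaired,
let $\Lambda^i=\Lambda$. Finally, put
$\zeta=\frac\tau2\min\{1,\min_i\sqrt{8/\gamma_i}\}$.

\begin{lem}\label{onestep}
Let $\Lambda$ be initial, $0<\mu\leq1$ and
$v'=v+\mu F_i^{\Lambda^i}(v)$. If $|v_j'|\leq\zeta$ for all
$j\notin\Lambda$, then $F_i(v)=F_i^{\Lambda^i}(v)$.
\end{lem}

\begin{proof}
We may assume that $i$ is paired and argue gate by gate. Gate $0$ is
kept, since $s_0\in\Lambda^i$. Suppose another gate of $F_i$ has only
$r<b$ of its outputs in $\Lambda^i$. Its coordinate number $r+1$ is then
outside $\Lambda^i$, so its coordinates $r,\ldots,b$ are all outside
$\Lambda$. The third part of Lemma \ref{gate} applies.
\end{proof}

Let $z^*\in Z$ be the point at which $s_0=\theta$ in each chain and
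every function $c_l$ of every gate vanishes. Induction along the chains
shows that $v\geq z^*$ componentwise for all $v\in Z$. The next lemma
says that a small initial set misses a definite part of $z^*$.

\begin{lem}\label{tail}
Let $\Pi$ be the sum of $b_i$ over the paired indices. Given $n$, the
numbers $\theta$, $K$ and $\tau$ can be chosen so that $z^*$ has
positive components and, for every initial $\Lambda$ with
$|\Lambda|\leq n$,
\[
\sum_{j\notin\Lambda}(z_j^*-\zeta)_+^2\geq\frac1{100}\,q^{4n/\Pi}\|z^*\|^2 .
\]
\end{lem}

\begin{proof}
Consider first the limiting vector with $\tau=0$ and $K=\infty$. Here
$s_0=\theta$, and output $l$ of gate $k\geq1$ equals
$\theta q^k\omega_l$. For the $h$th pair $(i,i')$, put
$\Pi_h=b_i+b_{i'}$ and choose $\theta$ so that the chain has squared
norm $\Pi_h$. Then $\|z^*\|^2=\Pi$.

The coordinates after $s_0$ contribute at least
$\theta^2q^2/(1-q^2)\geq\theta^2/3$, and hence at least $\Pi_h/4$.
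Deleting each further $\Pi_h$ coordinates multiplies what remains by
$q^4$. If $\Lambda$ contains $n_h$ coordinates of the chain, the rest
therefore has squared norm at least
\[
\tfrac14\Pi_h\,q^{4\lceil n_h/\Pi_h\rceil}\geq\tfrac1{64}\Pi_h\,q^{4n_h/\Pi_h}.
\]
By Jensen's inequality, the sum over $h$ is at least
$\frac1{64}\Pi q^{4n/\Pi}$. There are finitely many possibilities for
$(n_h)$. The claim, with its smaller constant, thus holds by continuity
if we take $K$ large and then $\tau>0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerthm}]
Suppose that $q$ and the $b_i$ satisfy $2W/(1-q)^2\leq\kappa^2$; we
choose them at the end. Fix the other parameters by Lemma \ref{tail},
and let $\delta=\|z^*\|$, which equals $d(0,Z)$ because $v\geq z^*>0$ on
$Z$. For a $D\times D_0$ matrix $U$ with orthonormal columns $U_j$,
define
\[
T_i(x)=UF_i(U^Tx)+N_{3\delta B}(x),\qquad\bar x=Uz^* .
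\]

We first verify Assumption \ref{assume}. The operators are maximal
monotone. If $\|x\|=3\delta$ and $UF_i(U^Tx)+\nu x=0$ with $\nu\geq0$,
monotonicity gives $\nu\ip{x}{x-\bar x}\leq0$, so $\nu=0$. Hence
$S_i=\{x\in3\delta B:U^Tx\in Z_i\}$. The ball $\bar x+\delta B$ lies in
the interior of $3\delta B$, and the projections onto
$\{x:U^Tx\in Z_i\}$ and $\{x:U^Tx\in Z\}$ map it into itself. On this
ball, therefore,
\[
d(x,S_i)=d(U^Tx,Z_i),\quad d(x,S)=d(U^Tx,Z),\quad
d(0,T_i(x))=\|F_i(U^Tx)\|.
\]
Lemma \ref{chainreg} now gives Assumption \ref{assume}, and
$d(0,S)=\delta$.

Next let $U$ be uniformly distributed and independent of the seed. Since
$S\subseteq3\delta B$, projecting $\hat x$ onto $3\delta B$ can only
improve it, so we assume $\|\hat x\|\leq3\delta$. We compare the true
run of the method with a simulated run. In the simulation
$\Lambda_0=\emptyset$. If the $k$th query is $(i,\mu,x')$, we set
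$\Lambda_k=(\Lambda_{k-1})^i$ and return the resolvent at $x'$, with
parameter $\mu$, of the maximal monotone operator
\[
x\mapsto UF_i^{\Lambda_k}(U^Tx)+N_{3\delta B}(x).
\]
This answer depends on $U$ only through the columns indexed by
$\Lambda_k$. We regard the output $\hat x$ as the point of an $(n+1)$st
query.

Condition on the seed and on the columns exposed before simulated query
$k$, namely those indexed by $\Lambda_{k-1}$. This determines the query,
and also which column is exposed next. By induction on $k$, the
remaining columns form a uniformly distributed orthonormal family in the
orthogonal complement of the exposed ones. If $x^\perp$ is the component
of $x'$ in that complement, then
\[
\|x^\perp\|^2=\sum_{j\notin\Lambda_{k-1}}\ip{U_j}{x'}^2+\|x'-UU^Tx'\|^2,
\]
and the sum has conditional mean at most $(D_0/D)\|x^\perp\|^2$. Let
$\chi=\zeta^2/(\zeta^2+9\delta^2)$ and choose $D\geq2(n+1)D_0/\chi$. By
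Markov's inequality, with probability at least $1/2$ the sum is at most
$\chi\|x^\perp\|^2$ for every $k\leq n+1$. On that event, each simulated
query satisfies
\begin{equation}\label{hidden}
|\ip{U_j}{x'}|\leq\frac{\zeta}{3\delta}\,\|x'-UU^Tx'\|
\quad\mbox{for all } j\notin\Lambda_{k-1}.
\end{equation}

We claim that the two runs coincide on this event. The simulated answer
$y$ to query $k\leq n$ satisfies
\[
x'=(1+\nu)y+\mu\,UF_i^{\Lambda_k}(U^Ty),\qquad
\nu\geq0,\qquad\nu y\in N_{3\delta B}(y).
\]
Thus $\|x'-UU^Tx'\|\leq3\delta(1+\nu)$. Put $v=U^Ty$ and
$v'=U^Tx'/(1+\nu)$. Then $v'=v+\frac{\mu}{1+\nu}F_i^{\Lambda_k}(v)$, and
Inequality \ref{hidden} gives $|v_j'|\leq\zeta$ for
$j\notin\Lambda_{k-1}$. By Lemma \ref{onestep},
$F_i^{\Lambda_k}(v)=F_i(v)$, so $y=J_{\mu T_i}(x')$. The claim follows
by induction on $k$.

On the same event, $|\ip{U_j}{\hat x}|\leq\zeta$ for $j\notin\Lambda_n$,
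whereas $\ip{U_j}{s}\geq z_j^*$ for all $s\in S$. Since
$|\Lambda_n|\leq n$, Lemma \ref{tail} shows that
$d(\hat x,S)^2\geq\frac1{100}q^{4n/\Pi}\delta^2$ with probability at
least $1/2$. Averaging over $U$, we find a fixed $U$ for which
\[
\E\,d(\hat x,S)^2\geq\frac1{200}\exp\Big(-\frac{4n\log(1/q)}{\Pi}\Big)\delta^2 .
\]

It remains to choose $q$ and the $b_i$. The paired indices account for
at least two thirds of $m$ and of $\sum_i\gamma_i$. One admissible
choice is $b_i=1$ and $q=1-\sqrt2/\kappa$. Then $W=1$, $\Pi\geq2m/3$ and
$\log(1/q)\leq2\sqrt2/\kappa$, so
\[
\frac{4\log(1/q)}{\Pi}\leq\frac{17}{m\kappa}.
\]
Another is $q=1/2$ and $b_i=1+\lfloor\kappa^2\gamma_i/128\rfloor$. Then
$W\leq1+\kappa^2/16\leq\kappa^2/8$ and
$\Pi\geq\kappa^2\sum_i\gamma_i/192$, so
\[
\frac{4\log(1/q)}{\Pi}\leq\frac{533}{\kappa^2\sum_i\gamma_i}.
\]
The smaller of these two bounds is at most $(17+533)/L$.
\end{proof}

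Combining the upper and lower bounds gives the complexity of Problem
\ref{problem}, including the case of small $\kappa$.

\begin{cor}\label{complexity}
Let $m\geq2$, $m\kappa^2\geq64$, $\gamma,\lambda>0$ and
$0<\eps\leq10^{-5}$. Consider all instances of Assumption \ref{assume}
with $\gamma_i=\gamma$, in every dimension, and all
$x_0\in\bar x+\delta B$. The least budget with which resolvent methods
can guarantee $\E\,d(\hat x,S)^2\leq\eps\,d(x_0,S)^2$ lies between two
positive absolute constants times
\[
m\Big(\min\{\kappa,\kappa^2\}+\frac{\kappa^2\gamma}{\lambda}\Big)\log\frac1\eps .
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{main} for $\kappa\geq1$ and Corollary
\ref{smallkappa} for $\kappa<1$. For $\kappa\geq4$ the lower bound is
Theorem \ref{lowerthm}, because
$\log(1/(200\eps))\geq\frac12\log(1/\eps)$.

For $\kappa<4$, put $r=\lceil16/\kappa^2\rceil\leq32/\kappa^2$ and
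$m'=\lfloor m/r\rfloor$. Then $m'\geq2$ and $m'\geq m\kappa^2/64$. Given
$m'$ operators that satisfy Assumption \ref{assume} with constant $4$ in
place of $\kappa$, form a list of $m$ operators in which each appears at
least $r$ times. The list satisfies the assumption with constant
$4/\sqrt r\leq\kappa$, and a method for the list is a method for the
original operators. Theorem \ref{lowerthm} applies to these with
\[
L=m'\Big(4+\frac{16\gamma}{\lambda}\Big)\geq
\frac{m\kappa^2}{16}\Big(1+\frac\gamma\lambda\Big).\qedhere
\]
\end{proof}

In particular, for large $\kappa$, the accelerated order
$m\kappa\log(1/\eps)$ is attainable for general monotone operators
exactly when the proximal parameter is at least of order
$\kappa\gamma$.

\begin{thebibliography}{99}

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster
first-order primal-dual methods for linear programming using restarts
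and sharpness. arXiv:2105.12715, 2021.

\bibitem{BC} H.H. Bauschke and P.L. Combettes. {\em Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. Springer, second edition,
2017.

\bibitem{BNP} H.H. Bauschke, D. Noll and H.M. Phan. Linear and strong
convergence of algorithms involving averaged nonexpansive operators.
{\em J. Math. Anal. Appl.}, 421:1--20, 2015.

\bibitem{CAD} X. Cai, A. Alacaoglu and J. Diakonikolas. Variance reduced
Halpern iteration for finite-sum monotone inclusions. In {\em
International Conference on Learning Representations}, 2024.

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford. Lower
bounds for finding stationary points I. {\em Math. Program.},
184:71--120, 2020.

\bibitem{Defazio} A. Defazio. A simple practical accelerated method for
finite sums. In {\em Advances in Neural Information Processing Systems
29}, 2016.

\bibitem{DR} A.L. Dontchev and R.T. Rockafellar. {\em Implicit Functions
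and Solution Mappings}. Springer, second edition, 2014.

\bibitem{ES} J. Eckstein and B.F. Svaiter. General projective splitting
methods for sums of maximal monotone operators. {\em SIAM J. Control
Optim.}, 48:787--811, 2009.

\bibitem{HLS} N. Hermer, D.R. Luke and A. Sturm. Random function
iterations for consistent stochastic feasibility. {\em Numer. Funct.
Anal. Optim.}, 40:386--420, 2019.

\bibitem{Leventhal} D. Leventhal. Metric subregularity and the proximal
point method. {\em J. Math. Anal. Appl.}, 360:681--688, 2009.

\bibitem{LW} J. Liu and S.J. Wright. An accelerated randomized Kaczmarz
algorithm. {\em Math. Comp.}, 85:153--178, 2016.

\bibitem{LY} H. Lu and J. Yang. Restarted Halpern PDHG for linear
programming. arXiv:2407.16144, 2024.

\bibitem{Martinet} B. Martinet. R\'egularisation d'in\'equations
variationnelles par approximations successives. {\em Rev. Fran\c{c}aise
Informat. Recherche Op\'erationnelle}, 4:154--158, 1970.

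\bibitem{Murty} K.G. Murty. Computational complexity of complementary
pivot methods. {\em Math. Programming Stud.}, 7:61--73, 1978.

\bibitem{NF} I. Necoara and O. Fercoq. Linear convergence of dual
coordinate descent on non-polyhedral convex problems. arXiv:1911.06014,
2019.

\bibitem{Nesterov} Y. Nesterov. {\em Introductory Lectures on Convex
Optimization}. Kluwer, 2004.

\bibitem{PR} J. Park and E.K. Ryu. Exact optimal accelerated complexity
for fixed-point iterations. In {\em International Conference on Machine
Learning}, 2022.

\bibitem{Rockafellar} R.T. Rockafellar. Monotone operators and the
proximal point algorithm. {\em SIAM J. Control Optim.}, 14:877--898,
1976.

\bibitem{SCR} A. Sadiev, L. Condat and P. Richt\'arik. Stochastic
proximal point methods for monotone inclusions under expected
similarity. arXiv:2405.14255, 2024.

\bibitem{SS} M.V. Solodov and B.F. Svaiter. A hybrid projection-proximal
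point algorithm. {\em J. Convex Anal.}, 6:59--70, 1999.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for
optimizing composite objectives. In {\em Advances in Neural Information
Processing Systems 29}, 2016.

\bibitem{Zhou} Q. Zhou. Optimal oracle complexity for finite-sum
monotone inclusions. arXiv:2610.05038, 2026.

\end{thebibliography}

\end{document}
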